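\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Long-term Fair Submodular Maximization at the Exact Oracle Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fair Submodular Maximization at the Exact Oracle Threshold}
\institute{}
\maketitle

\begin{abstract}
In long-term fair submodular maximization, one looks for a distribution over sets of at most $b$ out of $n$ items that has large expected utility and meets, in expectation, lower and upper quotas on $m$ possibly overlapping groups. Tang, Yuan and Mensah-Boateng gave a randomized $(1-1/e)$-approximation with an additive error. We give, for every integer $0\le q<b$, a deterministic algorithm with ratio $1-(1-\frac qb)(1-\frac1{b-q})^{b-q}>1-\frac1e+\frac q{eb}$ and no additive error. It meets all quotas exactly and uses at most $m+1$ sets. Its running time is $n^{q+1}$ times a polynomial in $b$, $m$, $\log n$ and the bit length of the numbers. The result extends to utilities with submodularity ratio $\gamma$, for which the ratio exceeds $1-e^{-\gamma}$. For fixed $b$, $q$ and $\gamma$, any better ratio requires $\Omega(n^{q+2})$ value queries, even with randomization and without quotas. The main tool is a new analysis of Brewer's sampling method from survey statistics.
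\end{abstract}

\section{Introduction}
Many selection tasks reward variety. A summary gains little from a second document on the same topic, and a list of recommendations gains little from a second copy of the same kind of product. Monotone submodular functions model this effect. Other tasks, such as feature selection, have diminishing returns only approximately, and are modeled by weakly submodular functions \cite{das}. In both cases the greedy algorithm selects $b$ items with an essentially optimal guarantee.

When the items belong to people, utility is not the only concern. A platform that displays products again and again may have to give each group of sellers an agreed share of the exposure. Tang, Yuan and Mensah-Boateng \cite{source} formalized this as \emph{long-term fairness}. There are groups $V_1,\dots,V_m$, which may overlap. Every selected set has at most $b$ items, and the expected number of items selected from $V_t$ must lie in $[\alpha_t,\beta_t]$. Their main theorem \cite[Theorem 3]{source} computes such a distribution with expected utility at least $(1-1/e)OPT-\epsilon$. It runs the ellipsoid method on the dual linear program, and separates with the randomized algorithm of \cite{svw}, which samples the multilinear extension.

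Much more is known without quotas. The greedy algorithm is deterministic, is linear in $n$, has no additive error, and applies to weakly submodular functions. Combined with partial enumeration, it attains for submodular functions the exact trade-off between ratio and number of queries \cite{nw78}. We show that all of these properties survive long-term fairness constraints, at the price of a factor in the running time that is polynomial in $\log n$ and the other parameters.

The obstacle comes from the lower quotas. In the dual they become bonuses on items. A greedy analysis charges a $1/b$ fraction of the bonuses of an optimal set to every step. Once an item of that set has been selected, its bonus cannot be collected again, and the analysis fails. We overcome this with a way of drawing $b$ \emph{distinct} items with prescribed inclusion probabilities that makes as much progress as $b$ greedy steps.

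\subsection{Our Contributions}
Let $\gamma\in(0,1]$ be the submodularity ratio, so that $\gamma=1$ for submodular functions. For integers $k\ge1$ and $0\le q<b$, put
\begin{equation}\label{eq:kappa}
\kappa_k=\Big(1-\frac\gamma k\Big)^k,\qquad
\kappa_{b,q}=\kappa_{b-q}\prod_{j=0}^{q-1}\Big(1-\frac{\gamma}{b-j}\Big).
\end{equation}
Then $\kappa_{b,q}<e^{-\gamma(1+q/b)}$, and for $\gamma=1$ we have $\kappa_{b,q}=(1-q/b)\kappa_{b-q}<(1-q/b)/e$. We call an algorithm deterministic if it writes down its distribution without using random bits.

\begin{itemize}
\item Our main result (Theorem \ref{thm:main}) is a deterministic $(1-\kappa_{b,q})$-approximation with no additive error. It allows overlapping groups, meets every quota exactly, and uses at most $m+1$ sets. For $q=0$ its running time is nearly linear in $n$, and its ratio already exceeds $1-e^{-\gamma}$. For a submodular function of curvature $c$, the ratio improves to $1-c\,\kappa_{b,q}$.
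\item The ratio $1-\kappa_{b,q}$ is the exact threshold. With the other parameters fixed, we use $O(n^{q+1}\log n)$ queries, whereas any larger ratio needs $\Omega(n^{q+2})$ queries (Lemma \ref{lem:lower}).
\item We give a deterministic algorithm that maximizes $f+\ell$ under a cardinality constraint, where $\ell$ is modular with weights of \emph{arbitrary sign}, and that loses at most a $\kappa_{b,q}$ fraction of $f$ and nothing of $\ell$ (Theorem \ref{thm:submax}). It rests on a potential function for Brewer's sampling method (Lemma \ref{lem:potential}).
\end{itemize}

\subsection{Additional Related Works}
Tang and Yuan \cite{beyond} extended the dual approach of \cite{source} to other utilities, with the same guarantee for the present problem. El Halabi et al.\ \cite{halabi} obtained a randomized $(1-1/e)$-approximation under a matroid, with quotas on disjoint groups met in expectation. Quotas that every selected set must meet lead to a different problem \cite{celis,mahabadi,chekuri}.

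The closest results concern the separation problem, which is to maximize $f+\ell$. Buchbinder and Feldman \cite[Theorem A.1]{bf} solve it deterministically for submodular $f$ over any matroid, with factor $1-1/e-\varepsilon$ on $f$. Their query complexity is exponential in $1/\varepsilon$, as is that of the recent deterministic matroid algorithm of Terao \cite{terao}. These guarantees therefore stay below $1-1/e$ in polynomial time. The distorted greedy algorithm of Harshaw et al.\ \cite{harshaw}, which builds on \cite{feldman}, is deterministic and has factor $1-e^{-\gamma}$. It requires $\ell\le0$, which corresponds to having upper quotas only. To our knowledge, with lower quotas neither a deterministic $(1-1/e)$-approximation nor, for $\gamma<1$, any $(1-e^{-\gamma})$-approximation was known.

We borrow several ideas. Partial enumeration and the case $\gamma=1$ of our lower bound are due to Nemhauser and Wolsey \cite{nw78}, and the hardness of exceeding $1-e^{-\gamma}$ by a constant is due to \cite{harshaw}. Enumeration was used to absorb a small error in \cite{ccpv}. The reduction to separation is that of \cite{source}, and the treatment of curvature is that of \cite{svw}. We also use multiplicative weights \cite{ahk}. The sampling method and its inclusion probabilities are due to Brewer \cite{brewer}; see also \cite{chauvet}. Its approximation guarantee appears to be new.

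\section{Preliminaries and Problem Statement}
Let $V$ be a set of $n\ge2$ items and let $1\le b\le n$. We write $R+v$ for $R\cup\{v\}$ and $f(v\mid R)=f(R+v)-f(R)$. For a vector $a$ indexed by items, $a(S)=\sum_{v\in S}a_v$. The utility $f$ is monotone, is given by a value oracle, and is \emph{$\gamma$-weakly submodular}:
\begin{equation}\label{eq:weak}
\sum_{v\in T\setminus R}f(v\mid R)\ \ge\ \gamma\,\big(f(R\cup T)-f(R)\big)\qquad\text{for all }R,T\subseteq V.
\end{equation}
For $\gamma=1$ this is submodularity. The \emph{curvature} of a submodular $f$ is the least $c\in[0,1]$ such that $f(v\mid V\setminus\{v\})\ge(1-c)f(v\mid\emptyset)$ for all $v$.

We assume that, after scaling, $f$ takes integer values in $[0,2^L]$. The quotas and $\gamma$ are rationals of at most $L$ bits, and $\gamma$ and $L$ are known. Let $\mathcal F=\{S\subseteq V: |S|\le b\}$. The problem is the following.

\begin{center}
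\fbox{\begin{minipage}{0.72\textwidth}
\small
$\textbf{P.0}$\quad $\max_{x\in[0,1]^{\mathcal F}}\ \sum_{S\in\mathcal F}x_Sf(S)$\\
\textbf{subject to:}
\[
\begin{cases}
\alpha_t\le\sum_{S\in\mathcal F}x_S\,|S\cap V_t|\le\beta_t,\quad\forall t\in[m],\\
\sum_{S\in\mathcal F}x_S=1.
\end{cases}
\]
\end{minipage}}
\end{center}

The formulation in \cite{source} has $\sum_Sx_S\le1$. It has the same optimum, since unused probability can be given to the empty set. We assume that $\textbf{P.0}$ is feasible and denote its optimal value by $OPT$.

\begin{lemma}\label{lem:closure}
Monotonicity and (\ref{eq:weak}) are preserved by deleting items, adding items whose marginal utility is always zero, adding a constant, and replacing $f$ by $f(G\cup\cdot)$ or by $\min\{f,M\}$.
\end{lemma}
\emph{Proof:} Only the last operation needs an argument. If $f(R)\ge M$, both sides of (\ref{eq:weak}) become zero. Otherwise let $D=M-f(R)$. The new left side is
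\[
\sum_{v\in T\setminus R}\min\{f(v\mid R),D\}\ge\min\Big\{\sum_{v\in T\setminus R}f(v\mid R),D\Big\}\ge\gamma\min\{f(R\cup T)-f(R),D\},
\]
and the last expression is the new right side. $\Box$

The next lemma identifies the ratio to aim for.

\begin{lemma}\label{lem:lower}
Fix integers $q\ge0$ and $b\ge q+2$, a rational $\gamma\in(0,1]$, and $\delta>0$. Any algorithm for $\textbf{P.0}$, possibly randomized, whose expected utility is always at least $(1-\kappa_{b,q}+\delta)OPT$ makes $\Omega(n^{q+2})$ queries in the worst case. This holds with vacuous quotas and with $L$ independent of $n$.
\end{lemma}
\emph{Proof:} Let $O\subseteq V$ have size $b$, and put $r(S)=\max\{|S\cap O|,\min\{|S|,q\}\}$. Define $h(S)=0$ if $O\subseteq S$, and otherwise
\[
h(S)=\Big(1-\frac\gamma{b-q}\Big)^{|S|-r(S)}\prod_{j=0}^{r(S)-1}\Big(1-\frac\gamma{b-j}\Big)>0 .
\]
Suppose that we add an item to a set $S\not\supseteq O$ with $r(S)=r$. If the item completes $O$, then $r=b-1$ and $h$ is multiplied by $0$. Otherwise, either $r$ increases by one and $h$ is multiplied by $1-\gamma/(b-r)$, or $r$ is unchanged and $h$ is multiplied by $1-\gamma/(b-q)$. The last case occurs only if $r\ge q$. So the multiplier always lies between $1-1/(b-r)$ and $1-\gamma/b$. In particular $1-h$ is monotone.

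We next verify (\ref{eq:weak}) for $1-h$. We may assume $O\not\subseteq R$ and $T\cap R=\emptyset$. Let $r=r(R)$ and $d_v=1-h(R+v)/h(R)$. We must show that
\begin{equation}\label{eq:hard}
h(R\cup T)/h(R)\ge1-d(T)/\gamma .
\end{equation}
If $r\le q$, then $d_v=\gamma/(b-r)$ for all $v\notin R$. Thus (\ref{eq:hard}) is trivial for $|T|\ge b-r$. For smaller $T$, its left side is at least $\prod_{i=0}^{|T|-1}(1-\frac1{b-r-i})=1-\frac{|T|}{b-r}$.
If $r>q$, then $r=|R\cap O|$. We have $d_v\ge\gamma/(b-r)$ on $T\cap O$ and $d_v=\gamma/(b-q)$ on $T\setminus O$. Adding first $T\cap O$ and then $T\setminus O$ gives
\[
\frac{h(R\cup T)}{h(R)}\ge\Big(1-\frac{|T\cap O|}{b-r}\Big)\Big(1-\frac{\gamma}{b-q}\Big)^{|T\setminus O|}\ge1-\frac{|T\cap O|}{b-r}-\frac{|T\setminus O|}{b-q},
\]
which implies (\ref{eq:hard}).

Let $H_j=\prod_{i=0}^{j-1}(1-\gamma/(b-\min\{i,q\}))$. Then $H_b=\kappa_{b,q}$, and $h(S)=H_{|S|}$ whenever $|S\cap O|\le q+1$. Fix a rational $0<\zeta<1$ with $(1-\kappa_{b,q}+\delta)(1-\zeta)\ge1-\kappa_{b,q}+\delta/2$, and an integer $K$ with $(1-\gamma/b)^K\le\zeta$. Put
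\[
f_O(S)=\min\{1-h(S),1-\zeta\},\qquad f_0(S)=\min\{1-H_{|S|},1-\zeta\}.
\]
By Lemma \ref{lem:closure}, $f_O$ is monotone and $\gamma$-weakly submodular. Its optimum is $1-\zeta$. Its values lie in a finite set of rationals independent of $n$, so they can be scaled to integers of constant length.

If $f_O(S)\ne f_0(S)$, then $|S|<K$ and $|S\cap O|\ge q+2$. For a fixed $S$ and a uniformly random $O$, this has probability at most $\binom K{q+2}(b/n)^{q+2}$. Consider an algorithm with at most $Q$ queries, followed by one draw from its output. Fix all random bits and answer the queries by $f_0$. Except with probability $O((Q+1)/n^{q+2})$, the function $f_O$ agrees with $f_0$ on all queried sets and on the drawn set. In that case the run on $f_O$ is identical and has utility at most $1-H_b$. The assumed guarantee therefore forces $Q=\Omega(n^{q+2})$. $\Box$

\section{A Deterministic Algorithm for the Separation Problem}\label{sec:sep}
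The dual of $\textbf{P.0}$ leads to the following problem, whose name we keep from \cite{source}.

\begin{definition}[SubMax]
Given $f$, $b$ and a vector $\ell\in\mathbb Q^V$ with entries of arbitrary sign, \textsc{SubMax} asks for a set $S\in\mathcal F$ that maximizes $f(S)+\ell(S)$.
\end{definition}

In this section the entries of $\ell$ have a common denominator, and $L$ also bounds the bit length of this denominator and of the numerators.

\begin{theorem}\label{thm:submax}
For every $0\le q<b$, a deterministic algorithm finds $A\in\mathcal F$ with
\[
f(A)+\ell(A)\ge f(S)+\ell(S)-\kappa_{b,q}\big(f(S)-f(\emptyset)\big)\qquad\text{for all }S\in\mathcal F.
\]
It makes $n^{q+1}\log n\cdot\poly(b,L,1/\gamma)$ queries and takes time $n^{q+1}\poly(b,L,1/\gamma,\log n)$.
\end{theorem}

We add $b$ dummy items with zero marginal utility and zero weight in $\ell$, and remove them from the final answer. It then suffices to consider sets of size exactly $b$, called $b$-sets, in a ground set $U$ of $N\le2n$ items.

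\subsection{Rounding by Brewer's Method}
Fix $y\in[0,1]^U$ with $y(U)=b$. For a set $R$ with $|R|\le b$, write
\[
k=b-|R|,\qquad s=y(U\setminus R).
\]
Since $y(R)\le|R|$, we have $s\ge k$. Call $R$ \emph{admissible} if $ky_v\le s$ for all $v\notin R$. The empty set is admissible. For $k\ge1$ define
\[
\pi^R_v=\begin{cases}1,&v\in R,\\ ky_v/s,&v\notin R,\end{cases}
\qquad\qquad W(R)=\Big(1-\frac\gamma s\Big)^k\in[0,1].
\]
For $k=0$, let $\pi^R$ be the indicator vector of $R$ and let $W(R)=1$. Note that $\pi^\emptyset=y$ and $W(\emptyset)=\kappa_b$.

Let $R$ be admissible with $k\ge1$. For $v\notin R$, put $r_v=(k-1)/(s-y_v)$ if $k\ge2$, and $r_v=0$ if $k=1$. Put $\eta_v=r_vy_v$. For $k\ge2$, each of the inequalities
\begin{equation}\label{eq:adm}
r_v\le k/s,\qquad\eta_v\le1
\end{equation}
is equivalent to $ky_v\le s$, with the same case of equality. Brewer's method draws the next item $v\notin R$ with probability
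\[
p_v=\frac{y_v}{(1-\eta_v)Z},\qquad\text{where }Z=\sum_{e\notin R}\frac{y_e}{1-\eta_e}.
\]
If some $v$ has $\eta_v=1$, it instead takes one such item with probability one. We call this a \emph{forced} step.

\begin{lemma}[Brewer]\label{lem:marginals}
Every set $R+v$ with $v\notin R$ is admissible, and $\sum_vp_v\pi^{R+v}=\pi^R$.
\end{lemma}
\emph{Proof:} For $e\notin R+v$, (\ref{eq:adm}) gives $\pi^{R+v}_e=r_vy_e\le ky_e/s\le1$, so $R+v$ is admissible. In a forced step $r_v=k/s$ and $\pi^R_v=1$, so $\pi^{R+v}=\pi^R$. In any other step, for $e\notin R$,
\[
\sum_vp_v\pi^{R+v}_e=p_e(1-\eta_e)+y_e\sum_vp_vr_v=y_e\Big(\frac1Z+\sum_vp_vr_v\Big).
\]
These numbers are proportional to $y_e$. They sum to $k$, because each $\pi^{R+v}$ sums to $k$ outside $R$. Hence they equal $ky_e/s$. $\Box$

The weight $W(R)$ is the fraction of the gap to a target value that we allow to remain at the end. It fits Brewer's probabilities through the following two-sided bound.

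\begin{lemma}\label{lem:weights}
Let $W_0=(1-\gamma/s)^{k-1}$, with $W_0=1$ if $k=1$. For every $v\notin R$,
\[
W_0(1-\eta_v)\ \le\ W(R+v)\ \le\ W(R)+\frac\gamma s\,W_0(1-\eta_v).
\]
\end{lemma}
\emph{Proof:} Since $W(R)=W_0(1-\gamma/s)$, the right side equals $W_0(1-\gamma\eta_v/s)$. For $k=1$ all three quantities equal $1$. Let $k\ge2$, so that $s\ge2$ and $s-y_v\ge1\ge\gamma$. We have
\[
\frac{1-\gamma/(s-y_v)}{1-\gamma/s}=1-\xi,\qquad\text{where }\xi=\frac{\gamma y_v}{(s-y_v)(s-\gamma)}\in[0,1].
\]
Thus $W(R+v)=W_0(1-\xi)^{k-1}$ and $(k-1)\xi=\gamma\eta_v/(s-\gamma)$. By Bernoulli's inequality and $\gamma\le s-\gamma$, we get $(1-\xi)^{k-1}\ge1-\eta_v$. In the other direction, since $\eta_v\le1$,
\[
(1-\xi)^{k-1}\le\frac1{1+(k-1)\xi}=1-\frac{\gamma\eta_v}{s-\gamma+\gamma\eta_v}\le1-\frac{\gamma\eta_v}s .\qquad\Box
\]

Now fix a target $\tau\in\mathbb R$, and define the gap and the potential by
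\[
h(R)=\tau-f(R),\qquad\Psi(R)=\min\{h(R),\,W(R)h(R)\}.
\]
So $\Psi(R)=W(R)h(R)$ if $h(R)\ge0$, and $\Psi(R)=h(R)$ otherwise. We use the following condition, which for $\gamma=1$ is a constraint of the linear relaxation in \cite{nw81}:
\begin{equation}\label{eq:cond}
\sum_{v\notin R}y_vf(v\mid R)\ge\gamma\,h(R).
\end{equation}

\begin{lemma}\label{lem:potential}
If $R$ is admissible, $|R|<b$, and (\ref{eq:cond}) holds, then $\sum_vp_v\Psi(R+v)\le\Psi(R)$.
\end{lemma}
\emph{Proof:} If $h(R)<0$, monotonicity gives $\Psi(R+v)\le h(R+v)\le h(R)=\Psi(R)$ for every $v$. So assume $h(R)\ge0$. In a forced step, Lemma \ref{lem:weights} gives $W(R+v)\le W(R)$, and therefore $\Psi(R+v)\le W(R+v)h(R)\le\Psi(R)$.

In any other step, we multiply the bounds of Lemma \ref{lem:weights} by $p_v$, and sum the upper bounds over $v$. This yields
\[
p_vW(R+v)\ge\frac{W_0}Z\,y_v,\qquad\sum_vp_vW(R+v)\le W(R)+\frac{\gamma W_0}Z .
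\]
It follows that
\begin{align*}
\sum_vp_v\Psi(R+v)&\le\sum_vp_vW(R+v)\big(h(R)-f(v\mid R)\big)\\
&\le W(R)h(R)+\frac{W_0}Z\Big(\gamma h(R)-\sum_{v\notin R}y_vf(v\mid R)\Big)\le\Psi(R),
\end{align*}
where the last inequality is (\ref{eq:cond}). $\Box$

\textbf{Remark 1:} Let $S^*$ be any random $b$-set with inclusion probabilities $y$. Averaging (\ref{eq:weak}) shows that (\ref{eq:cond}) holds for all $R$ with $\tau=\mathbb E f(S^*)$. So Brewer's method, which never looks at $f$, has the same inclusion probabilities as $S^*$ and expected utility at least $(1-\kappa_b)\mathbb Ef(S^*)$.

\subsection{Algorithm Design}
The algorithm consists of four procedures, each calling the previous one. To \emph{fix} a set $G$ means to pass to the ground set $U\setminus G$, the function $f(G\cup\cdot)$ and the budget $b-|G|$, and to add $G$ to the answer. A procedure with several candidates returns the one with the largest value of $f+\ell$.

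\textbf{Rounding.} \textsc{Round}$(f,\ell,b,y,\tau)$ starts from $R=\emptyset$. While $|R|<b$, it tests (\ref{eq:cond}). If the test fails, it stops and reports $R$ as a \emph{witness}. Otherwise it adds an item $v\notin R$ that maximizes $\ell\cdot\pi^{R+v}-\Psi(R+v)$. If it reaches a $b$-set, it returns this set.

\textbf{Searching for $y$.} \textsc{Search}$(\varepsilon)$, for $0<\varepsilon\le1$, is listed as Algorithm \ref{alg:search}. It guesses the utility and the modular value of a good set. It then proposes vectors $y$, and uses each witness to improve the next proposal.

\begin{algorithm}[t]
\small
\caption{\textsc{Search}$(\varepsilon)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Replace $f$ by $f-f(\emptyset)$ and set $\delta=\varepsilon/8$.
\STATE Let $T$ consist of $b$ items of largest $\ell_v$. Set $\theta=\min_{v\in T}\ell_v$. Record $T$ as a candidate.
\FOR{$M\in\{1,2,4,\dots,2^L\}$}
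\STATE Set $G=\{v:\ell_v>\theta+M\}$, $U'=\{v:|\ell_v-\theta|\le M\}$ and $b'=b-|G|$.
\STATE On $U'$, define $g(S)=\min\{f(G\cup S),M\}$ and $\ell'_v=\ell_v-\theta$.
\STATE Set $D=\lceil2b'/(\gamma\delta)\rceil$ and $C=2Db'$.
\FOR{all integer multiples $\tau\in[0,M]$ and $\lambda\in[-(b'+1)M,b'M]$ of $\delta M$}
\STATE Set $\omega_v=1$ for all $v\in U'$.
\FOR{$1+4C^2b'\lceil\log_2N\rceil$ rounds}
\STATE Let $\mu$ be the distribution on $b'$-sets of $U'$ with $\mu(S)\propto\prod_{v\in S}\omega_v$.
\STATE Compute $y_v=\Pr_{S\sim\mu}[v\in S]$ for all $v\in U'$.
\IF{$\ell'\cdot y<\lambda$}
\STATE Set $a=\ell'/M$.
\ELSIF{\textsc{Round}$(g,\ell',b',y,\tau)$ reports a witness $R$}
\STATE Set $a_v=g(v\mid R)/M$ for all $v\in U'$.
\ELSE
\STATE Record $G\cup A$, where $A$ is the set returned, and leave the innermost loop.
\ENDIF
\STATE For all $v\in U'$, set $d_v=\lfloor D(1+a_v)\rfloor$ and $\omega_v\leftarrow\omega_v(1+C^{-2})^{d_v}$.
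\ENDFOR
\ENDFOR
\ENDFOR
\RETURN the best candidate
\end{algorithmic}
\end{algorithm}

\textbf{Removing the error.} If $b=1$, \textsc{Exact} returns the best single item. Otherwise it makes a distorted greedy pass as in \cite{harshaw}. Starting from $X_0=\emptyset$, it sets $X_i=X_{i-1}+v_i$ for $i=1,\dots,b$, where $v_i\notin X_{i-1}$ maximizes
\[
(1-\gamma/b)^{b-i}f(v\mid X_{i-1})+\ell_v .
\]
The set $X_b$ is one candidate. For each $v\in X_b$, a further candidate is obtained by fixing $\{v\}$ and running \textsc{Search}$(\gamma^2/(16b^2))$.

\textbf{Enumeration.} The final algorithm fixes each $q$-set in turn and runs \textsc{Exact}.

\subsection{Performance Analysis}
For $b$-sets $A$ and $O$, say that $A$ is \emph{$\kappa$-good for $O$} if
\[
f(A)+\ell(A)\ge f(O)+\ell(O)-\kappa\big(f(O)-f(\emptyset)\big).
\]
To show that the output of a procedure is $\kappa$-good for every $O$, it suffices to find, for each $O$, one candidate that is $\kappa$-good for it.

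\begin{lemma}\label{lem:round}
If \textsc{Round}$(f,\ell,b,y,\tau)$ returns a $b$-set $A$, then
\[
f(A)+\ell(A)\ge(1-\kappa_b)\tau+\kappa_bf(\emptyset)+\ell\cdot y .
\]
\end{lemma}
\emph{Proof:} By Lemmas \ref{lem:marginals} and \ref{lem:potential}, all visited sets are admissible, and the $p$-average of $\ell\cdot\pi^{R+v}-\Psi(R+v)$ is at least $\ell\cdot\pi^R-\Psi(R)$. So the latter quantity never decreases. It starts at $\ell\cdot y-\Psi(\emptyset)\ge\ell\cdot y-\kappa_b(\tau-f(\emptyset))$ and ends at $\ell(A)-\tau+f(A)$. $\Box$

\begin{lemma}\label{lem:gap}
For every $b\ge2$, we have $\kappa_b-\kappa_{b-1}\ge\gamma^2/(16b^2)$.
\end{lemma}
\emph{Proof:} For $k>\gamma$ we have $\ln\kappa_k=-\sum_{j\ge1}\gamma^j/(jk^{j-1})$. Comparing term by term and keeping the difference at $j=2$ gives $\kappa_{b-1}\le\kappa_be^{-\gamma^2/(2b^2)}$. This also holds in the remaining case $b=2$, $\gamma=1$, where $\kappa_1=0$. In particular $\kappa_b\ge\kappa_2\ge1/4$. The claim follows from $1-e^{-t}\ge t/2$ for $t\in[0,1]$. $\Box$

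\begin{lemma}\label{lem:search}
The output of \textsc{Search}$(\varepsilon)$ is $(\kappa_b+\varepsilon)$-good for every $b$-set $O$.
\end{lemma}
\emph{Proof:} After line 1 we have $f(\emptyset)=0$. If $f(O)\le\ell(T)-\ell(O)$, then $T$ is $0$-good for $O$. Otherwise $f(O)>0$, and we consider the iteration with $M/2<f(O)\le M$. We have
\[
M>\ell(T)-\ell(O)=\sum_{v\in T\setminus O}(\ell_v-\theta)+\sum_{v\in O\setminus T}(\theta-\ell_v),
\]
and every term on the right is nonnegative. Hence $G\subseteq O\subseteq G\cup U'$. Also $G\subsetneq T\subseteq G\cup U'$, so $1\le b'\le|U'|$. Put $O'=O\setminus G$, so that $g(O')=f(O)$. By Lemma \ref{lem:closure}, $g$ satisfies (\ref{eq:weak}). Consider a pair $\tau,\lambda$ of the loop with
\[
\delta M\le f(O)-\tau\le2\delta M,\qquad\delta M\le\ell'(O')-\lambda\le2\delta M .
\]

We first show that in every round that updates $\omega$, the vector $a\in[-1,1]^{U'}$ satisfies
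\begin{equation}\label{eq:margin}
a(O')\ge a\cdot y+\gamma\delta .
\end{equation}
If $\ell'\cdot y<\lambda$, this follows from the choice of $\lambda$. If $R$ is a witness, then (\ref{eq:weak}), monotonicity and the failure of (\ref{eq:cond}) give
\[
M\,a(O')\ge\gamma\big(g(O')-g(R)\big)\ge\gamma\big(\tau-g(R)\big)+\gamma\delta M>M\,a\cdot y+\gamma\delta M .
\]

We next bound the number of updates. By (\ref{eq:margin}) and $|O'|=y(U')=b'$, we have $d(O')-d\cdot y\ge D\gamma\delta-b'\ge1$. For $S\sim\mu$, the variable $d(S)$ lies in $[0,C]$ and has mean $d\cdot y$. Let $t=\ln(1+C^{-2})$, so that $1/(2C^2)\le t\le1/C^2$. By Hoeffding's lemma, $\mathbb Ee^{td(S)}\le\exp(t\,d\cdot y+t^2C^2/8)$. The update therefore multiplies $\mu(O')$ by
\[
\frac{e^{td(O')}}{\mathbb Ee^{td(S)}}\ge e^{t-t^2C^2/8}\ge e^{t/2}\ge e^{1/(4C^2)} .
\]
Initially $\mu(O')\ge N^{-b'}$, and $\mu(O')$ never exceeds one. So there are at most $4C^2b'\ln N$ updates, and some round records a candidate $G\cup A$.

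In that round $\ell'\cdot y\ge\lambda$. By Lemma \ref{lem:round}, $g(\emptyset)\ge0$ and $\kappa_{b'}\le\kappa_b$,
\[
g(A)+\ell'(A)\ge(1-\kappa_{b'})\tau+\lambda\ge(1-\kappa_b)f(O)+\ell'(O')-4\delta M .
\]
Finally, $f(G\cup A)\ge g(A)$, $\ell(G\cup A)-\ell(O)=\ell'(A)-\ell'(O')$, and $4\delta M\le\varepsilon f(O)$. $\Box$

\begin{lemma}\label{lem:exact}
The output of \textsc{Exact} is $\kappa_b$-good for every $b$-set $O$.
\end{lemma}
\emph{Proof:} The case $b=1$ is clear, so let $b\ge2$. Suppose first that some $v$ lies in $X_b\cap O$. Apply Lemma \ref{lem:search} to $O\setminus\{v\}$ in the instance with $\{v\}$ fixed. By Lemma \ref{lem:gap}, the resulting candidate falls short of $f(O)+\ell(O)$ by at most
\[
\Big(\kappa_{b-1}+\frac{\gamma^2}{16b^2}\Big)\big(f(O)-f(\{v\})\big)\le\kappa_b\big(f(O)-f(\emptyset)\big).
\]

Suppose now that $X_b\cap O=\emptyset$. Put $w_i=(1-\gamma/b)^{b-i}$ and $h_i=f(O)-f(X_i)$. Every item of $O$ is available at every greedy step. Averaging over $O$ and using (\ref{eq:weak}), we obtain
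\[
w_i(h_{i-1}-h_i)+\ell_{v_i}\ge\frac\gamma b\,w_ih_{i-1}+\frac{\ell(O)}b .
\]
Equivalently, $w_ih_i\le w_{i-1}h_{i-1}+\ell_{v_i}-\ell(O)/b$. Summing over $i$ gives $h_b\le\kappa_bh_0+\ell(X_b)-\ell(O)$, so $X_b$ is $\kappa_b$-good for $O$. $\Box$

\medskip\noindent
\emph{Proof of Theorem \ref{thm:submax}:} Pad $S$ with dummy items to a $b$-set $O$. By (\ref{eq:weak}), for every $j$-set $G\subsetneq O$ there is $v\in O\setminus G$ with $f(v\mid G)\ge\gamma(f(O)-f(G))/(b-j)$. Applying this $q$ times, we find a $q$-set $G\subseteq O$ with
\[
f(O)-f(G)\le\big(f(O)-f(\emptyset)\big)\prod_{j=0}^{q-1}\Big(1-\frac\gamma{b-j}\Big).
\]
By Lemma \ref{lem:exact}, the candidate obtained by fixing $G$ falls short of $f(O)+\ell(O)$ by at most $\kappa_{b-q}(f(O)-f(G))$. It is therefore $\kappa_{b,q}$-good for $O$.

It remains to bound the cost. There are $\binom Nq\le2n^q$ calls to \textsc{Exact}. Each makes one greedy pass and at most $b$ calls to \textsc{Search}. A call to \textsc{Search} tries $O(Lb/\varepsilon^2)$ triples $(M,\tau,\lambda)$, each for $\poly(b,1/\gamma)\log n$ rounds.

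A round takes $O(Nb)$ queries and $N\poly(b)$ arithmetic operations. Indeed, $y_v=\omega_ve_{b'-1}(\omega_{-v})/e_{b'}(\omega)$, where $e_j$ is the $j$-th elementary symmetric polynomial and $\omega_{-v}$ omits $\omega_v$. All these values are obtained from the prefix and suffix products of the polynomials $1+\omega_vX$, truncated at degree $b'$. In a step of \textsc{Round}, once $s$ and $\sum_{e\notin R}y_e\ell'_e$ are known, each item is scored with $\poly(b)$ operations. Each of the vectors $\omega$, $y$ and $\ell'$ has a common denominator, and all numbers have $\poly(b,L,1/\gamma,\log n)$ bits. $\Box$

\section{A Feasible $(1-\kappa_{b,q})$-approximation Deterministic Algorithm}
We now return to $\textbf{P.0}$. Its dual has variables $z_t,u_t\ge0$ for the lower and upper quota of each group, and a free variable $w$.

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
\small
$\textbf{Dual of P.0}$\quad $\min_{z,u\in\mathbb R^m_{\ge0},\,w\in\mathbb R}\ \sum_{t\in[m]}(\beta_tu_t-\alpha_tz_t)+w$\\
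\textbf{subject to:}\quad $w\ge f(S)+\sum_{t\in[m]}|S\cap V_t|\,(z_t-u_t),\quad\forall S\in\mathcal F.$
\end{minipage}}
\end{center}

The sum in the constraint is $\ell(S)$ for the vector $\ell_v=\sum_{t:v\in V_t}(z_t-u_t)$, so separation is an instance of \textsc{SubMax}. This leads to our main theorem.

\begin{theorem}\label{thm:main}
Let $f$ be monotone and $\gamma$-weakly submodular, and let $0\le q<b$. A deterministic algorithm computes a feasible solution $x$ of $\textbf{P.0}$, supported on at most $m+1$ sets, such that
\[
\sum_{S\in\mathcal F}x_Sf(S)\ge(1-\kappa_{b,q})\,OPT .
\]
If $f$ is submodular with curvature $c$, the ratio can be taken to be
\[
1-c\,\Big(1-\frac qb\Big)\Big(1-\frac1{b-q}\Big)^{b-q}.
\]
The algorithm makes $n^{q+1}\log n\cdot\poly(b,m,L,1/\gamma)$ queries, and its running time is $n^{q+1}\poly(b,m,L,1/\gamma,\log n)$.
\end{theorem}

We use the ellipsoid method in the following form \cite[Section 6.4]{gls}. Suppose that a polyhedron in $\mathbb R^d$ is defined by inequalities of at most $\varphi$ bits each, and that an oracle either confirms that a given point lies in it or returns a violated defining inequality. Then a deterministic algorithm, given only $d$, $\varphi$ and the oracle, finds a confirmed point or correctly declares the polyhedron empty. It uses $\poly(d,\varphi)$ time and oracle calls.

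\medskip\noindent
\emph{Proof:} Let $\rho$ be the claimed ratio. We first show that, for any $\ell$, we can find $A\in\mathcal F$ with
\begin{equation}\label{eq:oracle}
f(A)+\ell(A)\ge\rho f(S)+\ell(S)\qquad\text{for all }S\in\mathcal F .
\end{equation}
For $\rho=1-\kappa_{b,q}$, this follows from Theorem \ref{thm:submax} and $f(\emptyset)\ge0$. For the curvature bound, put $\ell^0_v=f(v\mid V\setminus\{v\})$ and $g=f-\ell^0$. Then $g$ is monotone and submodular, with integer values in $[0,2^L]$. Since $\ell^0(S)\ge(1-c)\sum_{v\in S}f(v\mid\emptyset)\ge(1-c)(f(S)-f(\emptyset))$, we have $g(S)-g(\emptyset)\le cf(S)$. Theorem \ref{thm:submax}, applied to $g$ and $\ell+\ell^0$ with $\gamma=1$, now gives (\ref{eq:oracle}).

\textbf{Testing a value.} For a rational $\Lambda$, we run the ellipsoid method on the set of feasible dual solutions with objective at most $\Lambda$. Given a point $(z,u,w)$, we check the sign constraints and the objective bound. If they hold, we compute $A$ as in (\ref{eq:oracle}) and check the constraint of $A$. If a check fails, we return the violated inequality. If all checks pass, we stop and \emph{accept} $\Lambda$. If the method declares emptiness, we \emph{reject} $\Lambda$.

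Suppose that $\Lambda$ is accepted at $(z,u,w)$. By (\ref{eq:oracle}), $w\ge\rho f(S)+\ell(S)$ for all $S\in\mathcal F$. Averaging over an optimal solution of $\textbf{P.0}$ gives $w\ge\rho\,OPT+\sum_t(\alpha_tz_t-\beta_tu_t)$. Hence
\begin{equation}\label{eq:accept}
\rho\,OPT\le\Lambda .
\end{equation}

Suppose that $\Lambda$ is rejected, and let $\mathcal F'$ consist of the sets whose constraints were returned. The same run is a valid run for the polyhedron in which only the constraints of $\mathcal F'$, the sign constraints and the objective bound are kept. So this polyhedron is empty. The dual restricted to $\mathcal F'$ is feasible, as $w$ can be large, and thus has a finite optimum greater than $\Lambda$. By strong duality, $\textbf{P.0}$ restricted to the variables of $\mathcal F'$ is feasible, and its optimal value satisfies
\begin{equation}\label{eq:reject}
OPT(\mathcal F')>\Lambda .
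\end{equation}

\textbf{Removing the additive error.} Apart from the bounds on the variables, the constraint matrix of $\textbf{P.0}$ has rank at most $m+1$, and its entries lie in $\{0,\dots,b\}$. So every vertex of $\textbf{P.0}$, or of a restriction of it, has at most $m+1$ positive coordinates. By Cramer's rule, we can compute in advance a bound $K=2^{\poly(b,m,L)}$ on the denominators of $\rho\,OPT$ and of every value $OPT(\mathcal F')$.

By (\ref{eq:accept}) the value $-1$ is rejected, and by (\ref{eq:reject}) the value $2^L$ is accepted. Bisection, which always keeps a rejected lower end and an accepted upper end, yields after $\poly(b,m,L)$ tests a rejected $\Lambda_1$ and an accepted $\Lambda_2$ with $\Lambda_2-\Lambda_1<1/K^2$. Let $\mathcal F'$ be the family obtained for $\Lambda_1$. Then
\[
OPT(\mathcal F')>\Lambda_1>\Lambda_2-1/K^2\ge\rho\,OPT-1/K^2 .
\]
Distinct rationals with denominators at most $K$ differ by at least $1/K^2$. Therefore $OPT(\mathcal F')\ge\rho\,OPT$. We output an optimal vertex of the program restricted to $\mathcal F'$. It is feasible for $\textbf{P.0}$ and uses at most $m+1$ sets.

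\textbf{Running time.} The dual has dimension $2m+1$, and all inequalities used have $\poly(b,m,L)$ bits. So the number of calls to \textsc{SubMax}, the size of $\mathcal F'$, and the bit length of every queried point are $\poly(b,m,L)$, independently of $n$. In particular, the entries of each $\ell$ have a common denominator of this length. The stated bounds follow from Theorem \ref{thm:submax}. $\Box$

\textbf{Remark 2:} For fixed $q$ and $\gamma$, we have $1-\kappa_{b,q}=1-e^{-\gamma}+O(1/b)$, and the coefficient of $1/b$ grows without bound with $q$. Theorem \ref{thm:main} and Lemma \ref{lem:lower} thus show that, as $b$ grows, polynomial time allows any constant multiple of $1/b$ to be added to $1-e^{-\gamma}$, and no term of larger order.

\section{Conclusion}
For fixed $b$ and $\gamma$, long-term fairness constraints change neither the ratios attainable under a cardinality constraint nor the power of $n$ needed to attain them. A deterministic algorithm reaches the exact threshold $1-\kappa_{b,q}$ for overlapping groups and two-sided quotas, for submodular and weakly submodular utilities alike. We have not optimized the polynomial dependence on $b$, $m$ and $1/\gamma$. It remains open whether the factor $\log n$ and the dependence on $L$ can be removed from the query bound.

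\end{document}
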